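\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ls}{\mathcal L^\star}
\newcommand{\Ph}{\widehat P}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\title{Instance-Optimal Ambiguity Sets via Multiscale Diagnostics\\
for Distributionally Robust Optimization}
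\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Diagnostic-transport distributionally robust optimization (DT-DRO) recalibrates a predictive model and certifies the risk of the resulting decision. Its guarantee covers bounded scalar outcomes and depends on a uniform error bound and on the modulus of continuity of a fitted map. We construct an ambiguity set whose certificate is optimal for each loss and each true distribution, in any outcome dimension. For all bounded losses whose level sets have complexity $V$, the certificate gap is within an absolute constant of the smallest gap of any certificate with miscoverage $\alpha n^{-V}$, even one designed for that loss and that distribution. The comparison holds at every interior point of the smoothness model. No ambiguity set can improve the order $V\log n$ of this price in confidence. For scalar outcomes the result covers all convex losses, removes the modulus term, and improves on DT-DRO polynomially in the worst case. On the real line, the bounded-support rate $n^{-\beta/(2\beta+d)}$ persists when the tail index exceeds $2+d/\beta$ and fails when it is smaller.
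\end{abstract}

\section{Introduction}

A hospital schedules nurses from a forecast of admissions, and a reservoir manager releases water from a forecast of inflow. Each needs a decision together with a reliable upper bound on its expected cost in the present context. Much of that cost can come from rare outcomes, where the forecast has been tested least.

Distributionally robust optimization (DRO) obtains such a bound by maximizing the cost over a set that contains the true law with high probability. \citet{zhou} build this set from the probability integral transform (PIT) of a base predictor. They estimate the conditional distribution function of the PIT, convert it into a map $\widehat T$, and push a Wasserstein ball through that map. For outcomes in an interval of length $\Delta$ and $L_y$-Lipschitz losses, their Theorems 2 and 3 give coverage and
\begin{equation}\label{eq:old}
0\le\Ls(\widehat z)-v^\star\le\widehat v-v^\star
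\le L_y\bigl[\varepsilon+\overline\omega_{\widehat T}(\varepsilon)\bigr],
\qquad \varepsilon=\Delta(r_n+r'),
\end{equation}
with probability at least $1-\alpha$. Here $\Ls(\widehat z)$ is the true risk of the decision, $\widehat v$ is its certificate, and $v^\star$ is the optimal risk. The terms $r_n$ and $r'$ bound the uniform errors of the diagnostic and of the scenario approximation, and $\overline\omega_{\widehat T}$ is the concave majorant of the modulus of continuity of $\widehat T$.

Two features limit this guarantee. Where $\widehat T$ is steep, an adversary can move mass far at little cost, and we show that this harms the decision as well as the bound. In addition, one error $r_n$ is charged to every event. Rare events can be estimated much more accurately than common ones, but only from a smaller neighborhood of contexts, so no single bandwidth suits a whole distribution.

We let each event select its own neighborhood. We then charge a candidate law for its departures from the estimated probabilities and bound the total charge along every nested chain of events. The level sets of a loss form such a chain, so a single set controls all losses. The main technical step shows that a chain costs only $O(V)$ in log-probability for each halving of its mass.

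Our main result, Theorem~\ref{thm:main}, replaces the right side of \eqref{eq:old} by a constant times the best gap available to a competitor who knows the loss and the true distribution in advance, but must remain valid at miscoverage $\alpha n^{-V}$. Theorem~\ref{thm:price} shows that this adjustment has the right order. For scalar outcomes, our assumption is the H\"older condition behind the certified estimator of \citet{zhou}. When another bound $r_n$ is also available, an intersection retains \eqref{eq:old} with the same constants. The theory includes multivariate outcomes, which they left for future work.

\paragraph{Related Work}
Contextual ambiguity sets have been built from trimmings \citep{esteban}, residuals \citep{kannan}, and conformal regions \citep{zhang}. The diagnostic construction of \citet{zhou}, which draws on \citet{zhao}, is the closest to ours. Rates whose exponent is free of the outcome dimension are known when containment is dropped \citep{gao} or when the set is built from the loss class, including with covariates \citep{fang}. \citet{schuurmans} constrain the nested sublevel sets of one reference loss for i.i.d.\ data. To our knowledge, earlier work gives neither a contextual ambiguity set that is optimal loss by loss and instance by instance, nor the price of that property.

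Confidence bands serve as ambiguity sets in \citet{bgk}, and bands that narrow in the tails are studied by \citet{dw}. Our scalar bound is a contextual analogue of the functional $\int\sqrt{F(1-F)}$ of \citet{bl}. Faster local rates at small probabilities appear in density estimation \citep{pr}. Our estimator uses the intersection-of-intervals principle \citep{gn,jain}, and the shared budget is in the spirit of \citet{bs}.

Finally, two-point benchmarks go back to \citet{dl} and are used for confidence intervals by \citet{clx} and \citet{ak}. Deviation bounds for functions with simple level sets are given by \citet{gk} and \citet{baraud}. To obtain a single logarithm with level-dependent neighborhoods, we apply the containers of \citet{bkms} recursively along a chain.

\section{Problem Setup}

Fix a context $x$ and a Borel outcome space $\cY\subseteq\R^p$. Let $P$ be the true conditional law at $x$, and write $Qf=\int f\,\dd Q$. Given a loss $\ell(z,y)$ and an ambiguity set $\cU$, put
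\[
\Ls(z)=P\ell(z,\cdot),\qquad v^\star=\inf_{z\in\cZ}\Ls(z),\qquad
\widehat v=\min_{z\in\cZ}\sup_{Q\in\cU}Q\ell(z,\cdot).
\]
We assume that the last minimum is attained, at $\widehat z$.

We condition on the base predictor and on the calibration contexts $x_1,\dots,x_n$, where $n\ge2$. The base model carries each calibration outcome to the target context:
\[
\Yt_i=F_b^{-1}\bigl(F_b(Y_i\mid x_i)\mid x\bigr),\qquad \Yt_i\sim P_i .
\]
For $p=1$, $F_b$ is the base distribution function. For $p>1$, it may be the vector of marginal distribution functions or the Rosenblatt transform. The analysis uses only that $\Yt_i\in\cY$ is a fixed measurable function of $Y_i$.

Let $\cA$ be a class of Borel subsets of $\cY$ that contains $\varnothing$ and is closed under complements. We assume that its indicators are pointwise limits of those of a countable subclass. We say that $\cA$ has \emph{complexity} $V\ge1$ if its VC dimension is at most $V$ and the following holds. For every finite Borel measure $\mu$ there are at most $e^V$ Borel sets, called \emph{containers}, such that each $A\in\cA$ lies in a container $B$ with $\mu(B\setminus A)\le\mu(\cY)/8$.

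Let $\cF$ consist of the bounded functions $f$ such that $\{f>u\}$ and $\{f\ge u\}$ belong to $\cA$ for every $u$. Appendix~\ref{app:ass} verifies the following examples.
\begin{center}
\begin{tabular}{lll}
\hline
$\cA$, with complements & $V$ & Bounded losses in $\cF$\\
\hline
Half-lines & $O(1)$ & Monotone\\
Unions of at most $D$ intervals, denoted $\cA_D$ & $O(D)$ & Convex, already for $D=1$\\
Intersections of at most $R$ halfspaces & $O(pR\log(2pR))$ & Maxima of $R$ affine functions\\
\hline
\end{tabular}
\end{center}

\begin{assumption}[Local regularity]\label{ass}
The variables $\Yt_i$ are independent. After relabeling, there are known numbers $0\le b_1\le\dots\le b_n\le1$ such that $|P_i(A)-P(A)|\le b_i$ for all $i$ and all $A\in\cA$.
\end{assumption}

An \emph{instance} is any tuple $(P,P_1,\dots,P_n)$ that satisfies these inequalities. For half-lines and $b_i=\min\{1,L\|x_i-x\|^\beta\}$, they state that the conditional distribution function of the PIT is H\"older at $x$. We assume no density or continuity in the outcome and impose no condition on the design. Only to display rates, we call the design \emph{regular} if $b_k\le C_b(k/n)^{\beta/d}$ for all $k$, where $d$ is the dimension of the context, and we write
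\[
s=2+d/\beta .
\]

\section{Proposed Framework}

\subsection{Multiscale diagnostic}

Let $N(\delta)=\#\{i:b_i\le\delta\}$, and define the set of resolutions
\[
\cR=\bigl\{2^{-r}:r=0,1,\dots,\ 2^{-r}\ge\max(b_1,1/n)\bigr\}.
\]
For $\delta\in\cR$, let $\Ph_\delta$ be the empirical law of $\Yt_1,\dots,\Yt_{N(\delta)}$. Given $A\in\cA$, start from $\Ph_{\min\cR}(A)$. For each $\delta\in\cR$ in increasing order, project the current value onto
\[
\bigl[\Ph_\delta(A)-2\delta,\ \Ph_\delta(A)+2\delta\bigr].
\]
Call the result $\Ph(A)\in[0,1]$. Projections are monotone and continuous, so for $p=1$ the map $y\mapsto\Ph((-\infty,y])$ is a distribution function. It takes the place of the recalibrated forecast in DT-DRO.

\subsection{Chain-budget ambiguity set}

The accuracy available for an event of probability $t$ at miscoverage $e^{-\lambda}$ is described by
\begin{equation}\label{eq:w}
w(t,\lambda)=1\wedge\min_{1\le k\le n}\Bigl\{b_k+\sqrt{t\lambda/k}+\lambda/k\Bigr\}.
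\end{equation}
Fix $\alpha\in(0,1/4]$, and let $\kappa$ be the absolute constant specified after Lemma~\ref{lem:chain}. Define levels, budgets and costs by
\[
t_j=2^{-j},\qquad \Lambda_m=Vm+\log(1/\alpha),\qquad
c_j(e)=\min\{\lambda\ge0:e\le\kappa\,w(t_j,\lambda)\},\quad e\in[0,1].
\]
Let $J$ be the largest $m\ge1$ with $t_m\ge4\kappa^2w(0,\Lambda_m)$, and let $J=0$ if there is none. The ambiguity set $\cU$ consists of all laws $Q$ on $\cY$ such that
\begin{equation}\label{eq:set}
\sum_{j=1}^m c_j\bigl(|Q(A_j)-\Ph(A_j)|\bigr)\le\Lambda_m
\end{equation}
for every $m\le J$ and every chain $A_1\supseteq\dots\supseteq A_m$ in $\cA$ with $\Ph(A_j)\le2t_j$ for all $j$. Since $w$ is concave in $\lambda$, each $c_j$ is convex and so is $\cU$. The decision problem enters only through the choice of $\cA$.

\subsection{Finite reformulation}

\begin{proposition}[Exact conic reduction]\label{prop:conic}
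Let $\cY$ be an interval, and let $\cA$ be the half-lines or $\cA_D$ with $D$ fixed. Partition $\cY$ into the distinct points $\Yt_i$ and the remaining intervals. For bounded measurable $f$, the value $\sup_{Q\in\cU}Qf$ equals that of a second-order cone program of size polynomial in $n$. The program depends on $f$ only through its suprema over these cells.
\end{proposition}

The reduction needs neither scenario sampling nor a piecewise-affine transport. For $p>1$, one may keep only the constraints on level sets of the loss $f$ being evaluated. This enlarges $\cU$ and preserves the risk bounds below, whose proofs use no other constraints. If $f(\cY)$ is a known interval, the relaxed value is computed by applying Proposition~\ref{prop:conic} to the scalars $f(\Yt_i)$. It need not be convex in the decision.

\section{Theoretical Analysis}

We establish coverage, then the optimality of the certificate, and then compare with DT-DRO. Write $\sigma(v)=\min(v,1-v)$. Constants $C$ are absolute unless stated otherwise. Proofs are collected in Appendix~\ref{app:proofs}.

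\subsection{Valid budget selection}

\begin{theorem}[Coverage and width]\label{thm:cover}
Under Assumption~\ref{ass}, there is an event of probability at least $1-\alpha$ on which $P\in\cU$ and, for all $Q\in\cU$ and $A\in\cA$,
\[
|Q(A)-P(A)|\le C\rho\bigl(\sigma(P(A))\bigr),\qquad
\rho(v)=\inf\{w(t_j,\Lambda_j):j\ge1,\ t_j\ge v\}.
\]
\end{theorem}

The choice $j=1$ gives a uniform bound with no factor $\log n$. Larger $j$ give narrower bounds for rare events.

\subsection{Decision risk certificate}

Fix an instance and $f\in\cF$. Call a statistic $\widetilde v$ \emph{$\lambda$-valid} if $\Pr\{\widetilde v\ge Qf\}\ge1-e^{-\lambda}$ under every instance $(Q,Q_1,\dots,Q_n)$. The \emph{optimal gap} at the fixed instance is
\[
\Gamma_\lambda(f)=\inf\bigl\{\gamma:\text{ some $\lambda$-valid $\widetilde v$ has }
\Pr\{\widetilde v\le Pf+\gamma\}\ge\tfrac12\text{ at this instance}\bigr\}.
\]
The competing statistic may be designed for this loss and this instance, and it need not come from an ambiguity set. We call the instance \emph{interior} if
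\[
|P_i(A\cap B)-P(A\cap B)|\le b_i/2\qquad\text{for all $i$ and all }A,B\in\cA.
\]
For half-lines, it suffices that the true H\"older constant is at most a quarter of the assumed one.

The comparison passes through an explicit functional. With $S(u)=P(f>u)$, let
\begin{equation}\label{eq:omega}
\Omega_\lambda(f)=\sup_{\substack{\lambda_j\ge0\\ \sum_j\lambda_j\le\lambda}}
\int_{-\infty}^{\sup f}\min\Bigl\{1-S(u),\ w(0,\lambda)+\sum_{j\ge1}w(t_j,\lambda_j)\,
\1\{t_{j+1}<\sigma(S(u))\le t_j\}\Bigr\}\dd u .
\end{equation}

\begin{theorem}[Instance-optimal certificate]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $\Lambda=V\log n+\log(1/\alpha)$.
\begin{enumerate}[label=(\alph*),nosep]
\item On the event of Theorem~\ref{thm:cover}, $\ 0\le\sup_{Q\in\cU}Qf-Pf\le C\,\Omega_\Lambda(f)$ for all $f\in\cF$.
\item At every interior instance, $\Omega_\lambda(f)\le2400\,\Gamma_\lambda(f)$ for all $f\in\cF$ and $\lambda\ge2$.
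\end{enumerate}
Consequently, at every interior instance, with probability at least $1-\alpha$, all decision problems with losses in $\cF$ simultaneously satisfy
\begin{equation}\label{eq:new}
0\le\Ls(\widehat z)-v^\star\le\widehat v-v^\star
\le\inf_{z\in\cZ}\bigl\{\Ls(z)-v^\star+C\,\Gamma_\Lambda(\ell(z,\cdot))\bigr\}.
\end{equation}
\end{theorem}

In particular, the gap is at most a constant times the cost of certifying an optimal decision that is known in advance. The constant does not depend on the base model, the design, the outcome dimension or the loss. Since $\Omega_\Lambda\le(\Lambda/\lambda)\Omega_\lambda$ for $\lambda\le\Lambda$, a comparison at equal confidence loses at most a factor $O(V\log n)$.

Some loss at equal confidence is unavoidable for any set that contains the true law.

\begin{theorem}[Price of containment]\label{thm:price}
Let $\cY=[0,1]$, $\cA=\cA_D$ and $b_k=(k/n)^{\beta/d}$. There are $c,n_0>0$, depending only on $s$, such that the following holds for $n\ge n_0D$. Let $\mathcal V$ be any data-dependent set of laws that contains the target law with probability at least $3/4$ under every instance. Then there are an interior instance and a Lipschitz loss $f\in\cF$ such that, with probability at least $1/2$,
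\[
\sup_{Q\in\mathcal V}Qf-Pf\ \ge\ c\Bigl(\frac{D\log(n/D)}{\lambda}\Bigr)^{1/s}\Gamma_\lambda(f)>0
\qquad\text{for all }2\le\lambda\le cD\log(n/D).
\]
For $D=1$ the loss is nondecreasing, and the statement also holds for half-lines.
\end{theorem}

Here $V=O(D)$. Thus, for $D\le\sqrt n$, no ambiguity set has gap $O(\Gamma_\lambda(f))$ for all losses and interior instances when $\lambda=o(D\log n)$, whereas $\cU$ achieves this with $\lambda=O(D\log n)$.

\subsection{Statistical benefits over a transported ball}

\begin{corollary}[Explicit rates]\label{cor:rates}
Suppose that Assumption~\ref{ass} holds and the design is regular. Put $\tau_n=(\log n/n)^{1/(s-1)}$. The following bounds hold on the event of Theorem~\ref{thm:cover}. The constants depend on $s$ and $C_b$, in (b) and (c) also on $\alpha$ and $V$, and in (c) also on $q$.
\begin{enumerate}[label=(\alph*)]
\item In any outcome dimension, if the losses lie in $\cF$ and take values in $[0,1]$, then
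\[
\widehat v-v^\star\le C\Bigl(\frac{V+\log(1/\alpha)}{n}\Bigr)^{\beta/(2\beta+d)} .
\]
\item Let $\cY$ be an interval of length $\Delta$, let $\cA$ contain the half-lines, and let the losses be $L_y$-Lipschitz. With $\sigma_y=\sigma(P(Y\le y))$,
\[
\widehat v-v^\star\le CL_y\Bigl[n^{-1/s}\int_{\cY}\bigl(\sigma_y\log(e/\sigma_y)\bigr)^{1/s}\dd y+\Delta\tau_n\Bigr].
\]
\item In (b), take $\cY=\R$ instead, and suppose that $P(|Y|>y)\le y^{-q}$ for all $y>0$ and a known $q>1$. Restrict $\cU$ to laws with this tail bound. Then
\[
\widehat v-v^\star\le CL_y
\begin{cases}n^{-1/s},&q>s,\\ \tau_n^{1-1/q},&q<s.\end{cases}
\]
Neither exponent of $n$ can be improved by any valid certificate.
\end{enumerate}
\end{corollary}

Part (b) contains no transport modulus and becomes smaller as the outcome concentrates. In part (c), a uniform band of width $n^{-1/s}$ combined with truncation gives only $n^{-(1-1/q)/s}$, which is polynomially slower in both cases.

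\begin{proposition}[Comparison with DT-DRO]\label{prop:compare}
Adopt the assumptions of \citet[Theorem 3]{zhou}, with fitted diagnostic $\widehat G$ and uniform error bound $r_n$ at miscoverage $\alpha/2$.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that Assumption~\ref{ass} also holds. Construct $\cU$ at level $\alpha/2$ and intersect it with $\{Q:\|F_Q-\widehat G\circ F_b\|_\infty\le r_n\}$. With probability at least $1-\alpha$, this set contains $P$ and satisfies both \eqref{eq:old} and the upper bounds above.
\item For each $\eta\in(0,1)$, there are a base law and a true law on $[-1,1]$, both independent of the context, with the following property. For every sufficiently small $\varepsilon$, there is a decision problem with $L_y=1$ on which DT-DRO, with any admissible diagnostic, has $\Ls(\widehat z)-v^\star\ge\frac12(\varepsilon/12)^{(1+\eta)/2}$ with probability at least $1-\alpha$.
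\end{enumerate}
\end{proposition}

With $\varepsilon\asymp n^{-1/s}$, the excess loss of DT-DRO can therefore approach $n^{-1/(2s)}$. Corollary~\ref{cor:rates}(b) gives $O(n^{-1/s})$ on the same problems.

\section{Conclusion}

A single ambiguity set can certify every loss with simple level sets as tightly as a procedure tailored to the loss and the true law. The price is $V\log n$ in log-confidence, and this order is necessary for unions of intervals.

The results have several limits. The bounds $b_i$ must be known, and smoothness beyond first order is used only through Proposition~\ref{prop:compare}(a). Optimality concerns the certificate gap, and the realized excess loss may be smaller. We have not optimized $\kappa$ or tested the method numerically. For multivariate outcomes, efficient optimization over decisions remains open.

\appendix
\begin{center}{\Large\bfseries Appendices}\end{center}

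\section{Discussion of the assumptions}\label{app:ass}

\paragraph{Complexity.}
For $\cA_D$, cut the line at quantiles of $\mu$ into $O(D)$ cells, each a single point or an interval of mass at most $\mu(\cY)/(16D)$. Take as container of $A$ the union of the cells that meet $A$. At most $2D$ cells meet both $A$ and its complement, and there are $2^{O(D)}$ unions of cells. The VC dimension is also $O(D)$. Half-lines form a subclass of $\cA_1$.

For polyhedra we use the container theorem of \citet{bkms}, in the form stated by \citet{hrs}. For every probability measure $\mu$ on $\R^p$ and $\epsilon\le1/2$, there are $(p/\epsilon)^{O(p)}$ pairs $B^-\subseteq B^+$ with $\mu(B^+\setminus B^-)\le\epsilon$ such that every halfspace lies between the members of some pair. Taking complements covers both open and closed halfspaces. With $\epsilon=1/(8R)$, intersections and unions of at most $R$ sets $B^+$ are the required containers. The VC dimension is $O(pR\log(2R))$ \citep{blumer}. In all examples, sets with rational parameters form the countable subclass.

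\paragraph{Smoothness and design.}
Assumption~\ref{ass} holds for every $\cA$ if the conditional law of the PIT is H\"older in total variation and $F_b(\cdot\mid x)$ is invertible. \citet{zhou} draw i.i.d.\ contexts with $\Pr\{\|X-x\|\le h\}\ge c_0h^d$ for small $h$. Set $b_i=1$ outside the neighborhood where the H\"older condition holds. By quantile coupling, $b_k\le CU_{(k)}^{\beta/d}$, where $U_{(k)}$ are uniform order statistics and $C$ depends on these conditions. Writing $U_{(k)}$ as a ratio of exponential sums shows that $\max_k nU_{(k)}/k$ is bounded in probability. Their design is therefore regular with $C_b=O_p(1)$.

\paragraph{Convex scalar losses.}
Suppose that Assumption~\ref{ass} is known only for half-lines. It then holds for $\cA_1$ with bounds $\min(1,2b_i)$, which at most doubles $w$ and $\Omega$. A certificate that is valid on the half-line model is also valid on the smaller $\cA_1$ model with bounds $b_i$. An intersection of two sets in $\cA_1$ has at most four endpoints. Hence, for the set built from $\cA_1$, inequality \eqref{eq:new} holds for all bounded convex losses against the half-line benchmark, whenever the Kolmogorov distance from $P_i$ to $P$ is at most $b_i/8$.

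\section{Detailed proofs}\label{app:proofs}

\subsection{Preliminaries}

We use two standard results. First, for fixed points $y_1,\dots,y_k$ and independent random signs $\epsilon_i$,
\begin{equation}\label{eq:vc}
\E\sup_{A\in\cA}\Bigl|\sum_{i\le k}\epsilon_i\1_A(y_i)\Bigr|\le C\sqrt{Vk}
\end{equation}
\citep[Section 8.3]{vershynin}. Second, let $Z$ be the supremum of a countable family of sums $\sum_ig_i(\xi_i)$, where the $\xi_i$ are independent, $|g_i|\le1$, $\E g_i(\xi_i)=0$, and each sum has variance at most $v$. Then, by \citet[Theorem 1.1]{kr},
\begin{equation}\label{eq:kr}
\Pr\{Z\ge\E Z+r\}\le\exp\Bigl(-\frac{r^2}{2v+4\E Z+3r}\Bigr),\qquad r>0.
\end{equation}
Since $\min(t_j,t_l)=\sqrt{t_jt_l}\,2^{-|j-l|/2}$ and $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$, we also have
\begin{equation}\label{eq:schur}
\sum_{j,l}a_ja_l\min(t_j,t_l)\le6\sum_ja_j^2t_j .
\end{equation}

\begin{lemma}\label{lem:w}
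The function $w$ is nondecreasing in each argument and has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $w(t,a\lambda)\le a\,w(t,\lambda)$ for $a\ge1$, and $w(t,\lambda)\ge\max(b_1,1/n)$ for $\lambda\ge1$.
\item $w(t,\lambda)\le w(0,\lambda)+\sqrt{t\,w(0,\lambda)}$.
\item If $0\le\delta\le1$ and $N(\delta)\delta^2\le\lambda(t+\delta)$, then $\delta\le w(t,\lambda)$.
\item If $e=w(t,\lambda)$, then $N(e/2)\,e^2\le\lambda\max(16t,4e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:w}. Part (ii) is trivial if $w(0,\lambda)=1$. Otherwise use the minimizing $k$ for $t=0$, which satisfies $\lambda/k\le w(0,\lambda)$. For (iii), let $\delta>0$. If $k>N(\delta)$, then $b_k>\delta$. If $k\le N(\delta)$, then
\[
\sqrt{t\lambda/k}+\lambda/k\ge\delta\sqrt{t/(t+\delta)}+\delta^2/(t+\delta)\ge\delta .
\]
For (iv), suppose that $k=N(e/2)\ge1$. Then $b_k\le e/2$, so one of $\sqrt{t\lambda/k}$ and $\lambda/k$ is at least $e/4$.
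\end{proof}

The inequality defining $J$ holds for every $1\le m\le J$. Parts (i) and (ii) therefore give $J\le\log_2n$ and
\begin{equation}\label{eq:J}
\kappa\,w(t_j,\Lambda_m)\le\sqrt{t_jt_m}\quad(1\le j\le m\le J),\qquad
2t_J<16\kappa^2w(0,\Lambda_{J+1}),\qquad \Lambda_{J+1}\le3\Lambda .
\end{equation}

\subsection{A deviation inequality for chains}

For $\delta\in\cR$, put $\nu_\delta(A)=\sum_{i\le N(\delta)}(\1_A(\Yt_i)-P_i(A))$. Call $\delta$ \emph{bad} for $A$ if $|\nu_\delta(A)|>N(\delta)\delta$. Let $\delta(A)$ be the largest bad resolution, or $0$ if there is none. We claim that
\begin{equation}\label{eq:clip}
|\Ph(A)-P(A)|\le8\max\{\delta(A),b_1,1/n\},\qquad A\in\cA.
\end{equation}
The resolution $1$ is never bad, so there is a smallest resolution $\delta'>\delta(A)$, and it is at most twice this maximum. For every $\delta\ge\delta'$, the projection interval contains $P(A)$. The error after step $\delta'$ is thus at most $4\delta'$, and later projections cannot increase it. This proves \eqref{eq:clip}.

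Let $\iota_j(\delta)=N(\delta)\delta^2/(t_j+\delta)$. A \emph{pattern} of length $m$ is a vector $(\delta_1,\dots,\delta_m)\in(\cR\cup\{0\})^m$ with two properties:
\begin{itemize}[nosep]
\item each nonzero entry satisfies $\iota_j(\delta_j)\ge1$;
\item either at most one entry is nonzero, or $\sum_j\delta_j/t_j\le1$.
\end{itemize}
Its \emph{weight} is $I=\sum_j\iota_j(\delta_j)$. A chain $A_1\supseteq\dots\supseteq A_m$ in $\cA$ is \emph{light} if $P(A_j)\le4t_j$ for all $j$. It \emph{realizes} the pattern if each nonzero $\delta_j$ is bad for $A_j$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_1\ge1$ such that, with probability at least $1-\alpha$, for every $m\ge1$, no light chain realizes a pattern of length $m$ and weight greater than $C_1\Lambda_m$.
\end{lemma}

The lemma does not involve $\kappa$. We set $\kappa=8(C_1+1)$.

\begin{proof}
Fix a pattern of length $m$ and weight $I>C_1\Lambda_m$. Sums over its entries are restricted to the nonzero ones.

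\emph{Step 1: containers.} Let $\bar P_l$ be the average of $P_1,\dots,P_{N(\delta_l)}$. For $0\le j\le m$, define
\[
\mu_j=\sum_{l\ge\max(j,1)}2^{j-l}\frac{t_l}{t_l+\delta_l}\,\bar P_l .
\]
Then $\mu_0(\cY)\le1$ and $\mu_j\le2\mu_{j-1}$. For a light chain and $l\ge j$, Assumption~\ref{ass} gives
\[
\frac{t_l}{t_l+\delta_l}\bar P_l(A_j)\le\frac{t_l(4t_j+\delta_l)}{t_l+\delta_l}\le4t_j ,
\]
so $\mu_j(A_j)\le8t_j$.

We construct sets $B_j\supseteq A_j$ with $\mu_j(B_j)\le16t_j$, starting from $B_0=\cY$. Given $B_{j-1}$, fix a family of containers for the restriction of $\mu_j$ to $B_{j-1}$. Choose from it a container $B$ of $A_j$, and put $B_j=B\cap B_{j-1}$. Since the chain is nested, $A_j\subseteq B_j$, and
\[
\mu_j(B_j)\le\mu_j(A_j)+\tfrac18\mu_j(B_{j-1})\le8t_j+\tfrac14\cdot16t_{j-1}=16t_j .
\]
As the light chain varies, this produces at most $e^{Vm}$ deterministic sequences $(B_j)$. Each satisfies $\bar P_j(B_j)\le16(t_j+\delta_j)$ whenever $\delta_j>0$.

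\emph{Step 2: one sequence.} Fix such a sequence. Put $\theta_j=\delta_j/(t_j+\delta_j)$, so that $\sum_j\theta_j\le1$, and let
\[
Z=\sum_j\theta_j\sup_{A\in\cA:\ P(A)<5t_j}|\nu_{\delta_j}(A\cap B_j)| .
\]
The suprema may be taken over the countable subclass. If a chain with this sequence realizes the pattern, then $Z>I$. Symmetrize, apply \eqref{eq:vc} to the sample points in $B_j$, and use Jensen's inequality. This gives
\[
\E Z\le C\sum_j\theta_j\sqrt{VN(\delta_j)\bar P_j(B_j)}\le C\sum_j\sqrt{V\iota_j(\delta_j)}\le C\sqrt{VmI}.
\]
Hence $\E Z\le I/2$ if $C_1$ is large.

The variable $Z$ is a supremum of sums $\sum_i(g_i(\Yt_i)-P_ig_i)$, where
\[
g_i=\sum_{j:\ i\le N(\delta_j)}\pm\theta_j\1_{A_j'\cap B_j},\qquad A_j'\in\cA,\quad P(A_j')<5t_j .
\]
We have $|g_i-P_ig_i|\le1$, and $P_i(A_j')\le5t_j+\delta_j$ for each term present. If the pattern has one nonzero entry, then $\sum_iP_ig_i^2\le5I$. Otherwise $\delta_j\le t_j$ for all $j$, and \eqref{eq:schur} gives
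\[
\sum_iP_ig_i^2\le36\sum_jN(\delta_j)\theta_j^2t_j\le36I .
\]
By \eqref{eq:kr} with $r=I/2$, we obtain $\Pr\{Z>I\}\le e^{-I/302}$.

\emph{Step 3: union bound.} Since $\iota_j(2\delta)\ge2\iota_j(\delta)$, the sum of $e^{-I/604}$ over all patterns of length $m$ is at most $C_2^m$, where $C_2=1+\sum_{r\ge0}e^{-2^r/604}$. The probability of failure at length $m$ is therefore at most $e^{Vm}C_2^me^{-C_1\Lambda_m/604}$. For a large absolute $C_1$, this is at most $\alpha2^{-m}$. Summing over $m$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

Work on the event of Lemma~\ref{lem:chain}. Take a light chain of length $m\le J$, and put $\delta_j=\delta(A_j)$. Patterns with one nonzero entry show that $\iota_j(\delta_j)\le C_1\Lambda_m$ for each $j$. By Lemma~\ref{lem:w}(i), (iii) and \eqref{eq:J},
\[
\delta_j\le w(t_j,C_1\Lambda_m)\le\sqrt{t_jt_m}/8 ,
\]
so $\sum_j\delta_j/t_j\le1$. Replacing by zero the entries with $\iota_j(\delta_j)<1$ thus yields a pattern that the chain realizes. Consequently the numbers $\lambda_j=\max\{1,\iota_j(\delta_j)\}$ sum to at most $(C_1+1)\Lambda_m$. By \eqref{eq:clip} and Lemma~\ref{lem:w},
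\[
|\Ph(A_j)-P(A_j)|\le8w(t_j,\lambda_j)\le\kappa\,w\bigl(t_j,\lambda_j/(C_1+1)\bigr).
\]
Hence $P$ satisfies \eqref{eq:set} on every light chain of length at most $J$. Applied to a constant chain, this gives
\begin{equation}\label{eq:single}
P(A)\le4t_j,\quad 1\le j\le J\qquad\Longrightarrow\qquad|\Ph(A)-P(A)|\le\kappa\,w(t_j,\Lambda_j)\le t_j .
\end{equation}

Suppose that $\Ph(A)\le2t_j$ with $j\le J$. Trivially $P(A)\le4t_1$. If $P(A)\le4t_l$ for some $l<j$, then \eqref{eq:single} gives $P(A)\le2t_j+t_l\le4t_{l+1}$. By induction, $P(A)\le4t_j$. Every chain in the definition of $\cU$ is therefore light, and $P\in\cU$.

Now let $Q\in\cU$. If $P(A)\le t_j$ with $1\le j\le J$, then $\Ph(A)\le2t_j$ by \eqref{eq:single}. Applying \eqref{eq:set} to the constant chain gives $|Q(A)-P(A)|\le2\kappa\,w(t_j,\Lambda_j)$. With $j=J$ and \eqref{eq:J}, we get
\begin{equation}\label{eq:floor}
P(A)\le t_J\qquad\Longrightarrow\qquad|Q(A)-P(A)|\le2t_J\le16\kappa^2w(0,\Lambda_{J+1}),
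\end{equation}
which also holds when $J=0$. The right side is at most $16\kappa^2w(t_j,\Lambda_j)$ for every $j>J$. Thus $|Q(A)-P(A)|\le Cw(t_j,\Lambda_j)$ whenever $P(A)\le t_j$. Taking complements when $P(A)>1/2$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
Fix $Q\in\cU$ and $f\in\cF$, and put $H(u)=Q(f>u)-S(u)$. Then $H\le1-S$ and $Qf-Pf=\int_{-\infty}^{\sup f}H(u)\,\dd u$.

For each $1\le j\le J$ whose block $\{u:t_{j+1}<S(u)\le t_j\}$ is nonempty, choose $u_j$ in the block at which $|H|$ is at least half its supremum over the block. Put $A_j=\{f>u_j\}$. For an empty block put $A_j=A_{j+1}$, with $A_{J+1}=\varnothing$. These sets form a chain with $P(A_j)\le t_j$, so $\Ph(A_j)\le2t_j$ by \eqref{eq:single}. Both $P$ and $Q$ satisfy \eqref{eq:set} on this chain. Adding their costs gives numbers $\lambda_j^+$ with sum at most $2\Lambda_J$ such that $|H|\le4\kappa\,w(t_j,\lambda_j^+)$ on block $j$.

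The same argument for the sets $\{f\le u\}$ gives numbers $\lambda_j^-$ for the blocks $\{u:t_{j+1}<1-S(u)\le t_j\}$. Put $\lambda_j=(\lambda_j^++\lambda_j^-)/12$ for $j\le J$ and $\lambda_j=0$ otherwise. By \eqref{eq:J}, $\sum_j\lambda_j\le\Lambda$. On both blocks of index $j\le J$ we have $|H|\le48\kappa\,w(t_j,\lambda_j)$. At all remaining $u$, \eqref{eq:floor} gives $|H|\le48\kappa^2w(0,\Lambda)$. Integration yields $Qf-Pf\le48\kappa^2\,\Omega_\Lambda(f)$. The lower bound follows from $P\in\cU$.

\paragraph{Part (b).}
We use the following two-point principle. For any instance $(Q,Q_1,\dots,Q_n)$ and $\lambda\ge2$,
\begin{equation}\label{eq:twopoint}
\sum_i\mathrm{KL}(P_i\|Q_i)\le\lambda/8\qquad\Longrightarrow\qquad\Gamma_\lambda(f)\ge Qf-Pf .
\end{equation}
Otherwise some event $\{\widetilde v\le Pf+\gamma\}$ would have probability at least $1/2$ under $\bigotimes_iP_i$ and at most $e^{-\lambda}$ under $\bigotimes_iQ_i$. By data processing, the divergence would be at least $\lambda/2-\log2>\lambda/8$.

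Fix a sequence $(\lambda_j)$ that is feasible in \eqref{eq:omega}. Put $\eta=1/100$ and $w_0=w(0,\lambda)$, and choose $m\ge1$ with $w_0/2\le t_m<w_0$. Increase $\lambda_m$ to $\lambda$, so that $\sum_j\lambda_j\le2\lambda$. For $1\le j\le m$, define
\[
e_j=w(t_j,\lambda_j),\qquad \delta_j=\eta\max_{j\le l\le m}e_l,\qquad
a_j=(\delta_j-\delta_{j+1})/t_j,
\]
with $\delta_{m+1}=0$. Lemma~\ref{lem:w}(ii) gives $e_j\le4\sqrt{t_jt_m}$. Hence
\[
\eta w_0\le\delta_j\le4\eta\sqrt{t_jt_m},\qquad a_j\ge0,\qquad \sum_ja_j\le0.14 .
\]
We construct three alternatives.

\emph{Upper tail.} Choose a convex combination $\phi_j$ of $\1\{f>u_j\}$ and $\1\{f\ge u_j\}$ with $P\phi_j=t_j$. Define
\[
g=\sum_ja_j\phi_j,\qquad g_i=\sum_{j:\ \delta_j>b_i/4}a_j\phi_j,\qquad
\dd Q=(1+g-Pg)\,\dd P,\qquad \dd Q_i=(1+g_i-P_ig_i)\,\dd P_i .
\]
By telescoping, $P(g-g_i)\le b_i/4$. For $A\in\cA$, interiority gives $|\Cov_{P_i}(\1_A,\phi_j)-\Cov_P(\1_A,\phi_j)|\le3b_i/2$. Since $Q(A)=P(A)+\Cov_P(\1_A,g)$, and similarly for $Q_i$,
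\[
|Q_i(A)-Q(A)|\le b_i/2+0.14\cdot3b_i/2+b_i/4\le b_i .
\]
Thus $(Q,Q_1,\dots,Q_n)$ is an instance.

Each term of $g_i$ has $P_i\phi_j\le t_j+2\delta_j\le2t_j$. The inequality $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$ and \eqref{eq:schur} give
\[
\mathrm{KL}(P_i\|Q_i)\le P_ig_i^2\le12\sum_{j:\ \delta_j>b_i/4}\delta_j^2/t_j .
\]
Use $\sum_{j\le l}1/t_j\le2/t_l$, followed by Lemma~\ref{lem:w}(iv) with $e_l\le4t_l$, to obtain
\[
\sum_i\mathrm{KL}(P_i\|Q_i)\le12\sum_j\frac{N(4\delta_j)\delta_j^2}{t_j}
\le24\eta^2\sum_l\frac{N(e_l/2)e_l^2}{t_l}\le768\eta^2\lambda<\lambda/8 .
\]
By \eqref{eq:twopoint}, $\Gamma_\lambda(f)\ge\int H^+(u)\,\dd u$, where
\[
H^+(u)=Q(f>u)-S(u)=h(S(u)),\qquad h(v)=\sum_la_l\bigl(\min(v,t_l)-vt_l\bigr)\ge0 .
\]

\emph{Lower tail.} Repeat the construction with $\1\{f<u_j\}$ and $\1\{f\le u_j\}$, and with densities $1-(g-Pg)$ and $1-(g_i-P_ig_i)$. All estimates are unchanged. We get $\Gamma_\lambda(f)\ge\int H^-(u)\,\dd u$, where $H^-(u)=h(1-S(u))$.

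\emph{Unobserved outcome.} Put $\tau=\eta w_0$, and let $\mathsf d_y$ be the unit mass at $y\in\cY$. Take $Q=(1-\tau)P+\tau\mathsf d_y$. Let $Q_i=(1-\tau)P_i+\tau\mathsf d_y$ if $b_i\le2\tau$, and $Q_i=P_i$ otherwise. By interiority this is an instance. Its divergence is at most $2\tau N(w_0/2)\le8\eta\lambda<\lambda/8$, by Lemma~\ref{lem:w}(iv). Taking the supremum over $y$ gives
\[
\Gamma_\lambda(f)\ge\tau(\sup f-Pf)=\int_{-\infty}^{\sup f}H^0(u)\,\dd u,\qquad H^0=\tau(1-S).
\]

It remains to bound the integrand of \eqref{eq:omega} at a point $u<\sup f$. Let $v=\sigma(S(u))$, so that $h(v)\le H^+(u)+H^-(u)$.
\begin{itemize}[nosep]
\item If $t_{j+1}<v\le t_j$ with $j\le m$, then $\min(v,t_l)-vt_l\ge t_l/4$ for all $l\ge j$. Hence $h(v)\ge\delta_j/4$, and the integrand is at most $w_0+e_j\le2\delta_j/\eta\le8h(v)/\eta$.
\item If $v\le t_{m+1}$ and $v=S(u)$, the integrand is at most $w_0+w(t_m,\lambda)\le3w_0\le6H^0(u)/\eta$.
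\item If $v\le t_{m+1}$ and $v=1-S(u)$, then $h(v)\ge\delta_mv/(2t_m)\ge\eta v/2$. The integrand is at most $v\le2h(v)/\eta$.
\end{itemize}
The integrand is therefore at most $800(H^++H^-+H^0)$, which proves (b).

Finally, $P\in\cU$ gives $\Ls(\widehat z)\le\widehat v$, and part (a) gives $\widehat v\le\Ls(z)+C\Omega_\Lambda(\ell(z,\cdot))$ for every $z$. Since $\Lambda\ge\log8>2$, part (b) yields \eqref{eq:new}. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Constants in this proof depend only on $s$. Here $N(\delta)=\lfloor n\delta^{s-2}\rfloor$ for $\delta\le1$. Let $M$ be the largest even integer not exceeding $\log_2(n/D)/(2s-2)$. For a small constant $\eta\le1/4$ and $1\le j\le M$, put
\[
\delta_j=\eta(Dt_j/n)^{1/s},\qquad\text{so that}\qquad\delta_j/t_j\le\eta(D/n)^{1/(2s)} .
\]

\paragraph{Instances.}
Choose points $y_{r,j}\in[0,1]$, for $1\le r\le D$ and $0\le j\le M$, that increase in lexicographic order. Let $P^0$ put mass $t_{j+1}/D$ at $y_{r,j}$ for $j<M$ and mass $t_M/D$ at $y_{r,M}$. For $\omega\in\{0,1\}^{D\times M}$, obtain $P^\omega$ by moving mass $\omega_{r,j}\delta_j/D$ from $y_{r,j-1}$ to $y_{r,j}$ for all $r$ and $j\ge1$. Obtain $P_i^\omega$ by making only the moves at levels $j$ with $\sum_{l\ge j}\delta_l>b_i/2$.

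The total variation distance between $P_i^\omega$ and $P^\omega$ is at most $b_i/2$, so these instances are interior. The $\delta_j$ decrease geometrically, so level $j$ is retained by at most $Cn\delta_j^{s-2}$ indices $i$. Bounding the divergence by the $\chi^2$ distance gives
\[
\sum_i\mathrm{KL}(P_i^\omega\|P^0)\le C\sum_jn\delta_j^{s}/t_j=C\eta^sDM,
\]
where $C$ does not depend on $\eta$.

By the Gilbert--Varshamov bound, there are at least $e^{DM/16}$ binary words of length $DM/2$ at mutual Hamming distance at least $DM/8$. Append to each word its complement. For distinct resulting words $\omega$ and $\omega'$, at least $DM/8$ coordinates have $\omega_{r,j}=0$ and $\omega'_{r,j}=1$. By Fano's inequality, any decoder of these words has average success probability at most $16(C\eta^sDM+\log2)/(DM)$. This is at most $1/4$ for small $\eta$ and large $n_0$.

Consider the decoder that returns the word whose law lies in $\mathcal V$ when that word is unique. For some $\omega$ it succeeds with probability at most $1/4$. Under this $\omega$, with probability at least $1/2$, the set $\mathcal V$ contains $P^{\omega'}$ for another word $\omega'$.

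\paragraph{The loss.}
Let $\phi_{r,j}$ equal one at $y_{r,j},\dots,y_{r,M}$ and zero at the other chosen points. Extend it linearly between consecutive points and constantly beyond the extreme ones. Define
\[
\phi_j=\sum_{r:\ \omega_{r,j}=0}\phi_{r,j},\qquad f=\sum_{j=1}^M\phi_j/\delta_j .
\]
These functions are Lipschitz and belong to $\cF$, and $0\le\phi_j\le1$. They are nondecreasing when $D=1$. Since $P^{\omega'}\phi_{r,j}=(t_j+\omega'_{r,j}\delta_j)/D$, on the event above we have
\begin{equation}\label{eq:big}
\sup_{Q\in\mathcal V}Qf-P^\omega f\ge M/8 .
\end{equation}

\paragraph{A tailored certificate.}
For $2\le\lambda\le DM$, put
\[
\epsilon=\Bigl(\frac{\lambda}{DM}\Bigr)^{1/s},\qquad k_j=N(\epsilon\delta_j),\qquad
\theta=\frac{\lambda}{M\epsilon},\qquad h_i=\theta\sum_{j:\ k_j\ge i}\frac{\phi_j}{k_j\delta_j}.
\]
For large $n_0$,
\[
n(\epsilon\delta_j)^{s-2}=\frac{\eta^s\lambda t_j}{M\epsilon^2\delta_j^2}\ge\frac{\eta^s(t_j/\delta_j)^2}{M}\ge1 .
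\]
Thus $k_j\asymp\lambda t_j/(M\epsilon^2\delta_j^2)$ and $\theta/(k_j\delta_j)\le C\epsilon\delta_j/t_j$. It follows that $0\le h_i\le CM(D/n)^{1/(2s)}\le1/2$ for large $n_0$. Since $P_i^\omega\phi_j\le2t_j$, inequality \eqref{eq:schur} gives
\[
\sum_iP_i^\omega h_i^2\le C\sum_jk_j\epsilon^2\delta_j^2/t_j\le C\lambda .
\]

For any instance $(Q,Q_1,\dots,Q_n)$, integration over level sets gives $|Q_i\phi_j-Q\phi_j|\le b_i$. Hence
\[
\Bigl|\sum_iQ_ih_i-\theta\,Qf\Bigr|\le\theta\sum_jb_{k_j}/\delta_j\le\theta M\epsilon=\lambda .
\]
Also $\E\prod_i(1-h_i(\Yt_i))\le\exp(-\sum_iQ_ih_i)$ under that instance. By Markov's inequality,
\[
\widetilde v=\theta^{-1}\Bigl[2\lambda-\sum_i\log\bigl(1-h_i(\Yt_i)\bigr)\Bigr]
\]
is $\lambda$-valid. Under the instance indexed by $\omega$,
\[
\theta(\widetilde v-P^\omega f)\le3\lambda+\sum_i\bigl(h_i(\Yt_i)-P_i^\omega h_i\bigr)+\sum_ih_i(\Yt_i)^2 .
\]
By the inequalities of Chebyshev and Markov, the right side is at most $C\lambda$ with probability at least $1/2$. Therefore $\Gamma_\lambda(f)\le CM\epsilon$. Combining this with \eqref{eq:big} and $M\asymp\log(n/D)$ proves the claimed inequality. Positivity of $\Gamma_\lambda(f)$ follows from Theorem~\ref{thm:main}(b), because $P^\omega f<\sup f$. \qed

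\subsection{Proof of Corollary~\ref{cor:rates}}

For $\lambda\ge1$, let $\delta=(t\lambda/n)^{1/s}+(\lambda/n)^{1/(s-1)}$. We claim that $w(t,\lambda)\le C\delta$. This is clear if $\delta\ge1$. Otherwise $1\le n\delta^{s-2}\le n$, and $k=\lceil n\delta^{s-2}\rceil$ makes each term in \eqref{eq:w} at most $C\delta$. Part (a) follows by integrating Theorem~\ref{thm:cover}, with $j=1$, over the level sets of the loss.

Taking the largest $j$ with $t_j\ge\max(v,1/n)$ gives
\[
\rho(v)\le C\bigl[(v\log(e/v)/n)^{1/s}+\tau_n\bigr].
\]
For $L_y$-Lipschitz $f$ we have $|Qf-Pf|\le L_y\int|F_Q-F_P|$, which proves (b).

In (c), both $\sigma_y$ and $|F_Q(y)-F_P(y)|$ are at most $|y|^{-q}$. Split the integral at $|y|=y_n=\tau_n^{-1/q}$ to obtain
\[
\int|F_Q-F_P|\le C\Bigl[n^{-1/s}+n^{-1/s}\int_1^{y_n}\bigl(y^{-q}\log(ey)\bigr)^{1/s}\dd y+\tau_n^{1-1/q}\Bigr].
\]
If $q>s$, the inner integral is bounded and $(1-1/q)/(s-1)>1/s$. If $q<s$, the first two terms are at most $C(\log n/n)^{1/s}y_n^{1-q/s}=C\tau_n^{1-1/q}$.

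For sharpness, take $f(y)=y$, $b_k=(k/n)^{\beta/d}$ and $P_i=P$. Given $Q$ at total variation distance $\delta$ from $P$, let $Q_i=Q$ if $b_i\le\delta$ and $Q_i=P$ otherwise. If $P$ and $Q$ are Bernoulli laws with means $1/2$ and $1/2+\delta$, the total divergence is $O(n\delta^s)$. If $P=\mathsf d_0$ and $Q$ moves mass $\delta$ to $\delta^{-1/q}$, it is $O(n\delta^{s-1})$, and $Qf-Pf=\delta^{1-1/q}$. All these laws obey the tail bound. Choose $\delta$ so that the divergence is a small constant. The argument for \eqref{eq:twopoint} then forces gaps of order $n^{-1/s}$ and $n^{-(1-1/q)/(s-1)}$, respectively. \qed

\subsection{Proof of Proposition~\ref{prop:conic}}

The value $\Ph(A)$ depends only on which sample points lie in $A$. Let $\cA'$ consist of the members of $\cA$ that are unions of cells. Its size is polynomial in $n$. The cell masses of any $Q\in\cU$ satisfy \eqref{eq:set} for chains in $\cA'$.

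Conversely, take cell masses that satisfy those constraints, and place each at an arbitrary representative point of its cell. Given a chain in $\cA$, replace each set by the union of the cells whose representatives it contains. The result is a chain in $\cA'$ with the same masses and the same values of $\Ph$. The constructed law therefore lies in $\cU$. Hence $\sup_{Q\in\cU}Qf$ is the maximum of $\sum_E\pi(E)\sup_Ef$ over feasible probability vectors $\pi$ on the cells $E$.

Introduce a variable $h_{j,A}$ for each $1\le j\le J$ and $A\in\cA'$ with $\Ph(A)\le2t_j$, and set $h_{0,\cY}=0$. By the longest-path recursion, the chain constraints are equivalent to the existence of values satisfying
\[
h_{j-1,B}+c_j\bigl(|\pi(A)-\Ph(A)|\bigr)\le h_{j,A}\le\Lambda_j
\]
whenever $B\supseteq A$ and both variables are defined. Finally, $c_j(e)\le\lambda$ means that $\lambda\ge0$ and $e\le\kappa(b_k+\sqrt{t_j\lambda/k}+\lambda/k)$ for all $k\le n$. These conditions are second-order cone representable. \qed

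\subsection{Proof of Proposition~\ref{prop:compare}}

For (a), the true distribution function is $G^\star\circ F_b$, where $G^\star$ is the distribution function of the PIT at $x$. The intersection thus contains $P$, and the event of Theorem~\ref{thm:cover} holds, with probability at least $1-\alpha$. The upper bounds for $\cU$ pass to this subset. Every member also satisfies $\|F_Q-F_P\|_\infty\le2r_n$, so $\widehat v-v^\star\le L_y\min(2\varepsilon,\Delta)$. Since $\widehat T$ maps $\cY$ onto itself, concavity gives $\overline\omega_{\widehat T}(\varepsilon)\ge\min(\varepsilon,\Delta)$. This implies \eqref{eq:old}.

For (b), let the base law be uniform on $[-1,1]$, and let $P$ be its image under $T(y)=\operatorname{sgn}(y)|y|^\eta$. Then $P$ has mean zero and a continuous, strictly increasing distribution function. With probability at least $1-\alpha$, the diagnostic error is at most $r_n$ and the error of the scenario distribution function is at most $r'$, where $2(r_n+r')=\varepsilon$. On this event,
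\[
T(y-\varepsilon)\le\widehat T(y)\le T(y+\varepsilon),
\]
and the transported scenario law has mean at least $-\varepsilon$.

Put $a=\sqrt{\varepsilon/3}$. For small $\varepsilon$, the scenario mass of $(-2a,-a]$ lies between $a/4$ and $a$. Moving this mass to the point $a$ costs at most $3a^2=\varepsilon$, and it raises each transported point by at least $2(a/2)^\eta$. The DT-DRO set therefore contains a law whose mean is at least $(a/2)^{1+\eta}-\varepsilon$. For small $\varepsilon$, this exceeds
\[
\gamma=\tfrac12(a/2)^{1+\eta}=\tfrac12(\varepsilon/12)^{(1+\eta)/2}.
\]
Take $\cZ=[0,1]$ and $\ell(z,y)=zy+(1-z)\gamma$. The robust objective is strictly increasing in $z$, so $\widehat z=0$ and $\Ls(\widehat z)=\gamma$, whereas $v^\star=0$. \qed

\end{document}
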